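# Clustering Additively Stable Instances of Euclidean $k$-means with a Near-Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Euclidean $k$-means instance is $\epsilon$-additive perturbation stable if its optimal clustering survives moving every point by $\epsilon$ times the largest distance between two optimal means. Dutta, Vijayaraghavan and Wang solved such instances for $k=2$ in time $n^{O(1/\epsilon^8)}d$. We remove both $\epsilon$ and $k$ from the exponent of $n$. For every $k$, a randomized algorithm finds the optimal clustering in time $(k/\epsilon)^{O(k/\epsilon^2)}n^{2+o(1)}d$, with no assumption on the sizes or diameters of the clusters. For two clusters of comparable size, a noisy version of Lloyd's algorithm takes time $2^{O(1/\epsilon^2)}nd$. Under the randomized Gap Exponential Time Hypothesis, a factor $2^{\Omega(k/\epsilon^2)}$ is necessary, even when the clusters have comparable sizes. The first exponent is therefore optimal up to a factor $\log(k/\epsilon)$, and the second up to a constant.

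## 1 Introduction

Euclidean $k$-means is NP-hard already for two clusters [Das08], yet simple heuristics often do well on it. A common explanation is that inputs worth clustering are *stable*: small errors in the data do not change the answer [BL12]. This paper asks a quantitative question. *How much time does it take to find the optimal clustering, as a function of how stable it is?*

We use the model of Dutta, Vijayaraghavan and Wang [DVW17]. Let $X$ consist of $n$ points in $\mathbb R^d$ with a unique optimal clustering, and let $D$ be the largest distance between two optimal means. The instance is *$\epsilon$-additive perturbation stable* ($\epsilon$-APS) if that clustering stays optimal whenever each point moves by at most $\epsilon D$.

Theorem 4.1 of [DVW17] solves $\epsilon$-APS instances of $2$-means in time $n^{\mathrm{poly}(1/\epsilon)}d$, and its proof gives the exponent $O(1/\epsilon^8)$. The authors indicate an extension to $k$ clusters with a further factor $k^2$ in the exponent. These bounds are polynomial only when $k$ and $\epsilon$ are constants.

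### 1.1 Additive perturbation stability and our contributions

Our main result is that the problem is fixed-parameter tractable in $k$ and $1/\epsilon$.

**Informal Theorem 1.1.** *For every $k$ and $\epsilon$, the optimal clustering of an $\epsilon$-APS instance can be found in randomized time $(k/\epsilon)^{O(k/\epsilon^2)}n^{2+o(1)}d$.*

For constant $k$ this is polynomial down to $\epsilon=\sqrt{\log\log n/\log n}$. For constant $\epsilon$ it is polynomial up to $k=\log n/\log\log n$. The proof, in Section 5, also gives a deterministic algorithm with running time $n^{O(k/\epsilon^2)}d$.

**Geometric properties of $\epsilon$-APS instances.** The analysis in [DVW17] uses an angular margin between pairs of clusters. The margin does not tell us where to find a cluster that holds a vanishing fraction of the data. We prove three further properties in Section 3.

- *Spread.* The total squared deviation of the points from their means, along any direction, is controlled by the size of the *smallest* cluster. Large clusters can therefore be found spectrally.
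- *Cohesion.* However a cluster is split in two, the parts are positively correlated when viewed from the other means. A small cluster can therefore be grown from any one of its points.
- *Exchange.* Deleting a true center costs noticeably more than a new center can save on the other clusters. This lets us locate small clusters without trying all $n^k$ tuples of starting points.

**Two clusters.** When the two clusters have comparable sizes, it suffices to add Gaussian noise to Lloyd's algorithm and restart it often enough.

**Informal Theorem 1.2.** *An $\epsilon$-APS $2$-means instance whose cluster sizes are within a factor $\beta$ can be solved in randomized time $(2\beta)^{O(1/\epsilon^2)}nd$.*

**A lower bound.** The quantity $k/\epsilon^2$ in these exponents cannot be reduced.

**Informal Theorem 1.3.** *Under randomized Gap-ETH, no algorithm solves $\epsilon$-APS instances in time $2^{o(k/\epsilon^2)}\mathrm{poly}(n,d)$, even for $\beta=2$. This holds for each fixed $k\ge2$, and for each sufficiently small fixed $\epsilon$.*

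We leave open whether the factor $\log(k/\epsilon)$ in the exponent of Theorem 1.1 is needed.

### 1.2 Comparisons to other related work

Ackerman and Ben-David [AB09] studied additive perturbations measured against the diameter of the data. Their running times also have the stability parameter in the exponent of $n$. We know of no improvement to the bounds of [DVW17] for $\epsilon$-APS instances. That paper also gives $\widetilde O(n^2kd)$-time algorithms, including one that tolerates outliers, under an additional and much larger margin. We assume no such margin and do not treat outliers.

Karnin, Liberty, Lovett, Schwartz and Weinstein [KLLSW11] showed that a random hyperplane reproduces a labeling of margin $\theta$ with probability $n^{-O(1/\theta^2)}$. With the margin bound of Section 4, their lemma gives time $n^{O(1/\epsilon^2)}d$ for $k=2$. Our algorithm for $k=2$ starts from their idea. It asks each hyperplane to be only mostly correct, and uses a Lloyd step to center the next draw. Their lower bound concerns maximizing the margin, with no stability promise.

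Deshpande, Louis and Singh [DLS18] gave fixed-parameter algorithms under *$\alpha$-center proximity*, where each point is $\alpha$ times closer to its own mean than to any other. They also assume balanced clusters or a bounded ratio of inter-mean distances. Additive stability gives no $\alpha>1$ that depends only on $k$ and $\epsilon$. For example, put $N$ points at each of $\pm1$ and one point at $L$, where $N\gg L^2\gg1$. This instance is $\frac1{20}$-APS, while $\alpha\to1$ as $L\to\infty$.

Approximation schemes such as [FMS07] do not directly give exact recovery, since a small cluster may account for a vanishing fraction of the cost. Recent lower bounds for such schemes [KM26] concern instances with no stability promise. For multiplicative stability, [AMM17] solves $2$-stable instances. Friggstad, Khodamoradi and Salavatipour [FKS19] give algorithms in fixed dimension and hardness in high dimension. Their hardness uses constraint systems whose loss grows with the distance from the optimum. We need similar growth and obtain it by random isolation [MVV87]. We adapt Ta-Shma's injection argument [TaS15] and, as in [CIKP08], accept an exponentially small success probability.

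Section 5 also uses three familiar tools: the spectral projection of [KK10, AS12], the perceptron potential argument [Blo62], and guessing the labels of a sample [IKI94].

## 2 Preliminaries

A clustering is a partition of $X$ into $k\ge2$ nonempty parts. Write $\mu(S)$ for the mean of $S$ and $\operatorname{cost}(S)=\sum_{x\in S}\|x-\mu(S)\|^2$. The cost of a clustering is the sum of the costs of its parts. For every $v\in\mathbb R^d$,
$$\sum_{x\in S}\|x-v\|^2=\operatorname{cost}(S)+|S|\,\|\mu(S)-v\|^2.\tag{1}$$
In particular, any assignment of the points to at most $k$ centers costs at least the optimum. We assume that $X$ has more than $k$ distinct points, since otherwise the problem is trivial.

Algorithms receive $k$ and $\epsilon$. Running times count operations on real numbers, including random draws. A call that must sample from an empty or zero-weight set, or average an empty set, is abandoned. We write $a_+=\max(a,0)$, and $\|\cdot\|$ on matrices is the spectral norm.

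## 3 Stability definitions and geometric properties

### 3.1 Additive perturbation stability

Let $C_1,\dots,C_k$ be the optimal clustering, with means $\mu_i$ and sizes $n_i$. Put
$$s=\min_i n_i,\qquad D_{ij}=\|\mu_i-\mu_j\|,\qquad D=\max_{i,j}D_{ij}.$$
For $x\in C_i$, write $\mu_x=\mu_i$, $r_x=\|x-\mu_i\|$ and $q_x=\min_{j\ne i}\|x-\mu_j\|$. The instance has *balance parameter* $\beta$ if $n_i\le\beta n_j$ for all $i,j$.

**Definition 3.1** ([DVW17])**.** $X$ is *$\epsilon$-APS* if its optimal clustering is unique and remains an optimal clustering after each point is moved by at most $\epsilon D$.

Through Section 5, $X$ is $\epsilon$-APS. The next lemma is a version of the margin condition in [DVW17].

**Lemma 3.2 (Margin).** *For $i\ne j$ and $x\in C_i$, we have $D_{ij}>2\epsilon D$ and $\|x-\mu_j\|\ge r_x+2\epsilon D$.*

*Proof.* Translate each cluster rigidly by at most $\epsilon D$. The clustering stays optimal and keeps its positive cost. No two translated means coincide, since a redundant center could be moved onto a point of positive cost. This proves the first claim, and also the second when $r_x=0$.

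Suppose $r_x>0$, and let $e$ be the unit vector from $x$ toward $\mu_j$. Translate $C_i$ by $te$ and $C_j$ by $-te$. In an optimal clustering each point is served by a nearest mean, so $\big|\|x-\mu_j\|-2t\big|\ge r_x$ for all $t\in[0,\epsilon D]$. By continuity, $\|x-\mu_j\|-2t$ never changes sign. Take $t=\epsilon D$. ∎

Thus $\epsilon<1/2$. Moreover, if each mean is known to within distance less than $\epsilon D$, assigning each point to the nearest estimate recovers the clustering. By (1),
$$\sum_{x\in C_i}\big(\|x-\mu_j\|^2-r_x^2\big)=n_iD_{ij}^2.\tag{2}$$
Each term is at least $4\epsilon Dr_x$, so the average of $r_x$ over any cluster is at most $D/(4\epsilon)$.

### 3.2 Normalization

Translate so that $\mu(X)=0$. Then $\|\mu_i\|\le D$ for all $i$. Let $R=\frac1n\sum_x\|x\|$. We have $R\le D+D/(4\epsilon)\le D/\epsilon$, and $nR\ge n_i\|\mu_i\|+n_j\|\mu_j\|\ge sD_{ij}$ for $i\neq j$. Hence $\epsilon R\le D\le(n/s)R$.

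By trying $O(\log(n/\epsilon))$ rescalings and keeping the cheapest output, we may assume that $\frac12\le D\le1$. For $k=2$ with balance parameter $\beta$, only $O(\log(2\beta/\epsilon))$ rescalings are needed. Set
$$\delta=\epsilon/2,\qquad \omega(x)=1+\|x\|,\qquad\omega(S)=\sum_{x\in S}\omega(x).$$
We call $\omega$ the *weight*. Note that $\delta<1/4$ and that perturbations of length $\delta$ are allowed. Since $\omega(x)\le2+r_x$, the bounds above give, for $x\in C_i$ and $j\ne i$,
$$\|x-\mu_j\|^2-r_x^2\ge2\delta\big(\|x-\mu_j\|+r_x\big),\tag{3}$$
$$\delta\,\omega(x)\le\|x-\mu_j\|\le\omega(x),\qquad r_x\le\omega(x),\qquad\omega(C_i)\le n_i/\delta.\tag{4}$$
The law of cosines and (3) give
$$\langle x-\mu_j,\mu_i-\mu_j\rangle\ge\tfrac12D_{ij}^2+\delta\|x-\mu_j\|.\tag{5}$$

### 3.3 Geometric implications of $\epsilon$-APS

Let $\lambda_l=\sum_{x\in C_l}(q_x^2-r_x^2)$ be the cost of deleting the center $\mu_l$. By (2), $\lambda_l\le n_l$.

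**Lemma 3.3 (Spread).** *For every unit vector $e$,*
$$\sum_{x\in X}\langle x-\mu_x,e\rangle^2\le\sigma^2:=2ks(1+\ln n).$$

*Proof.* Let $C_l$ be a smallest cluster, and let $T$ be a nonempty subset of any cluster $C_i$. Replace the center $\mu_l$ by $\mu(T)$. Serve $T$ by the new center and each point of $C_l\setminus T$ by its nearest remaining mean. This saves $|T|\|\mu(T)-\mu_i\|^2$ and loses at most $\lambda_l\le s$. Therefore $\|\mu(T)-\mu_i\|\le\sqrt{s/|T|}$.

Take $T$ to be the $t$ points of $C_i$ with the largest values of $\langle x-\mu_i,e\rangle$. It follows that the $t$-th largest value is at most $\sqrt{s/t}$. So the squares of the positive values sum to at most $s(1+\ln n)$. Apply the same argument to $-e$ and sum over $i$. ∎

**Lemma 3.4 (Cohesion).** *Split $C_j$ into nonempty parts $T,T'$. For any map $c:T'\to\{\mu_i:i\ne j\}$,*
$$\sum_{x\in T}\sum_{y\in T'}\langle x-c(y),\,y-c(y)\rangle\ge\frac{\delta^4}{2}\,\omega(T)\,\omega(T').$$

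*Proof.* For each $i\ne j$, translate $C_i$ by $\delta u_i$, where $u_i=(\mu_j-\mu_i)/D_{ij}$. Let $\tilde\mu_i$ and $\tilde c(y)$ be the translates of $\mu_i$ and $c(y)$. Put $z=\mu(T)$ and $z'=\mu(T')$. Expectations below are over independent uniform $x\in T$ and $y\in T'$. By (1),
$$\operatorname{cost}(C_j)=\operatorname{cost}(T)+\operatorname{cost}(T')+\frac{|T||T'|}{n_j}\|z-z'\|^2.$$

We compare with two other solutions of the perturbed instance. The first serves $T$ by $z$ and each $y\in T'$ by $\tilde c(y)$. Stability gives
$$\mathbb E\|y-\tilde c(y)\|^2\ge\mathbb E\|y-z'\|^2+\frac{|T|}{n_j}\|z-z'\|^2.$$
The second serves $T'$ by $z'$ and all of $T$ by one center $\tilde\mu_i$. It gives $\|z-\tilde\mu_i\|^2\ge\frac{|T'|}{n_j}\|z-z'\|^2$ for every $i\ne j$. Average this over $\tilde\mu_i=\tilde c(y)$ and add it to the first inequality:
$$\mathbb E\big[\|y-\tilde c(y)\|^2+\|z-\tilde c(y)\|^2\big]\ge\mathbb E\|y-z\|^2.$$
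Equivalently, $\mathbb E\langle x-\tilde c(y),y-\tilde c(y)\rangle\ge0$.

By (4), (5) and $2\delta\le D_{ij}\le1$, every $p\in C_j$ satisfies $\langle p-\mu_i,u_i\rangle\ge\delta+\delta^2\omega(p)$. Substituting $\tilde\mu_i=\mu_i+\delta u_i$ and expanding, we get
$$\mathbb E\langle x-c(y),y-c(y)\rangle\ge\delta^3(a+a'),\qquad a=\frac{\omega(T)}{|T|},\quad a'=\frac{\omega(T')}{|T'|}.$$
One part has at least $n_j/2$ points, so $\min(a,a')\le2/\delta$ by (4). Hence $a+a'\ge\delta aa'/2$. Multiply by $|T||T'|$. ∎

**Lemma 3.5 (Exchange).** *For every $l$ and every $v\in\mathbb R^d$,*
$$\sum_{x\notin C_l}\big(r_x^2-\|x-v\|^2\big)_+\le\lambda_l-3\delta^2n_l.$$

*Proof.* For $x\in C_l$, let $c(x)$ be the nearest other mean. Move $x$ by $\delta$ in the direction $c(x)-\mu_l$, to a point $x'$. Then
$$\|x'-c(x)\|^2-\|x'-\mu_l\|^2=q_x^2-r_x^2-2\delta\|c(x)-\mu_l\|\le q_x^2-r_x^2-4\delta^2.$$
The mean of $C_l$ moves by at most $\delta$, so by (1) the perturbed cluster costs at least $\sum\|x'-\mu_l\|^2-\delta^2n_l$. Serving each $x'$ by $c(x)$ therefore raises the cost by at most $\lambda_l-3\delta^2n_l$. It also frees a center, and placing that center at $v$ saves at least the left-hand side. By stability, the saving cannot exceed the increase. ∎

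## 4 $k$-means clustering for $k=2$

**Theorem 4.1.** *Given $\beta$ and an $\epsilon$-APS $2$-means instance with balance parameter $\beta$, one can find the optimal clustering with probability at least $2/3$ in time $(2\beta)^{O(1/\epsilon^2)}nd$.*

### 4.1 A noisy version of Lloyd's algorithm

Put $\tilde x=(x,1)$. For a pair of centers $a=(a_1,a_2)$, let $w(a)=\big(2(a_1-a_2),\,\|a_2\|^2-\|a_1\|^2\big)$, so that $\langle w(a),\tilde x\rangle=\|x-a_2\|^2-\|x-a_1\|^2$. Set
$$p_t=\frac{4^{-t}}{8(1+\beta)},\qquad\nu_t=\frac{\epsilon^2}{18\ln(1/p_t)}.$$

**Algorithm 4.2** (one trial).

1. Set $a_1=a_2=0$.
2. For $t=1,\dots,\lceil\log_2(4/\epsilon)\rceil$:
   - Draw $w\sim\mathcal N(w(a),\nu_tI)$.
   - Let $\hat C_1=\{x:\langle w,\tilde x\rangle\ge0\}$ and $\hat C_2=X\setminus\hat C_1$. Set $a_i=\mu(\hat C_i)$.
3. Assign each point to the nearer of $a_1,a_2$.

Let $E_t$ be the event that $\|a_i-\mu_i\|\le2^{-t}$ for both $i$ after round $t$. The event $E_0$ always holds.

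**Lemma 4.3.** *Given any history satisfying $E_{t-1}$, the event $E_t$ has probability at least $\frac14\exp\big(-7200\cdot4^{-t}\ln(1/p_t)/\epsilon^2\big)$.*

Since $\sum_t4^{-t}\ln(1/p_t)=O(\log 2\beta)$, all the events $E_t$ hold with probability $(2\beta)^{-O(1/\epsilon^2)}$. The final error is then at most $\epsilon/4<\epsilon D$, so step 3 is correct. A trial takes time $O(nd\log(1/\epsilon))$. Repeating it at each scale and keeping the cheapest result proves Theorem 4.1.

### 4.2 Proof of Lemma 4.3

Let $w^*=w(\mu_1,\mu_2)$ and $m_x=|\langle w^*,\tilde x\rangle|$. By (2), $\sum_xm_x\le n$. The origin lies between the two means and $D\ge1/2$, so $\|\tilde x\|\le3(\|x-\mu_1\|+\|x-\mu_2\|)$. Thus (3) gives $m_x\ge\epsilon\|\tilde x\|/3$.

First suppose that $w$ is drawn from $\mathcal Q=\mathcal N(w^*,\nu_tI)$. Each point is then misclassified with probability at most $\exp(-\epsilon^2/(18\nu_t))=p_t$. Let $F$ be the set of misclassified points. By Markov's inequality, with probability at least $1/2$ both $|F|$ and $\sum_{x\in F}m_x$ are at most $4p_tn\le4^{-t}s/2$. In that case $|\hat C_i|\ge s/2$. By (1) and optimality,
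$$0\le\operatorname{cost}(\hat C_1,\hat C_2)-\operatorname{cost}(C_1,C_2)=\sum_{x\in F}m_x-\sum_i|\hat C_i|\,\|\mu(\hat C_i)-\mu_i\|^2.$$
This implies $E_t$, so $\mathcal Q(E_t)\ge1/2$.

The algorithm draws instead from $\mathcal P=\mathcal N(w(a),\nu_tI)$. With $\eta=2^{1-t}$, the event $E_{t-1}$ gives $\|w(a)-w^*\|\le4\eta+6\eta=20\cdot2^{-t}$. By Cauchy–Schwarz,
$$\mathcal Q(E_t)^2\le\mathcal P(E_t)\;\mathbb E_{\mathcal P}\Big[\Big(\frac{d\mathcal Q}{d\mathcal P}\Big)^2\Big]=\mathcal P(E_t)\exp\big(\|w(a)-w^*\|^2/\nu_t\big).$$
Substituting the value of $\nu_t$ proves the lemma. ∎

## 5 $k$-means clustering for general $k$

We now drop the balance assumption. Let $\Lambda=k\epsilon^{-1}\log_2n$. All implied constants are absolute.

**Theorem 5.1.** *For every $k\ge2$, the optimal clustering of an $\epsilon$-APS instance can be found with probability at least $2/3$ in time*
$$\Lambda^{O(k/\epsilon^2)}n^2d\ \le\ (k/\epsilon)^{O(k/\epsilon^2)}n^{2+o(1)}d.$$

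The algorithm first locates the means of the large clusters. It then builds a set of weight $\Lambda^{O(1)}s$ containing almost all of each remaining cluster, and samples from that set. Fix
$$\tau=\delta^4/16,\qquad\zeta=\tau/2,\qquad t_0=\lceil4k/\delta^2\rceil.$$
For a linear subspace $W$, let $P_W$ be the orthogonal projection onto $W$, and let $W+x$ be the span of $W$ and $x$.

**Definition 5.2.**

- A set $H\subset\mathbb R^d$ is *valid* if its elements lie within $\zeta$ of the means of distinct clusters, called *heavy*, and every other cluster has at most $36k\sigma^2/\zeta^2=\Lambda^{O(1)}s$ points. These other clusters are *light*.
- For a subspace $W\supseteq H$, the *visible set* is $U(W)=\{y\in X:\operatorname{dist}(P_Wy,H)\ge\tau\omega(y)\}$. If $H$ is empty, then $U(W)=X$.
- $W$ *covers* $C_j$ if $\omega(C_j\setminus U(W))\le\zeta s$.

Since $P_Wy-h=P_W(y-h)$ for $h\in H$, the visible set grows with $W$. We also define a conservative estimate of what a new center $v$ saves at $y$:
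$$g_v(y)=\Big(\big(\operatorname{dist}(y,H)-\zeta\big)_+^2-\|y-v\|^2\Big)_+.$$

**Procedure** `GROW`$(W,\mathcal L)$. If $H$ is empty, return $W$. Otherwise choose $t\in\{0,\dots,t_0\}$ uniformly, perform $t$ steps, and return $W$. Each step draws a point $y$ and replaces $W$ by $W+y$. A fair coin selects one of the following rules, except that the local rule is always used when $\mathcal L$ is empty.

- *Local rule.* Draw $x\in U(W)$ and then $y\in U(W+x)$, each with probability proportional to weight.
- *Global rule.* Find $v\in\mathcal L$ maximizing $\Gamma(v)=\sum_{y\in X\setminus U(W)}g_v(y)$. Draw $y\in X\setminus U(W)$ with probability proportional to $g_v(y)$.

The procedures `INITIALIZE` and `ESTIMATE` are given in Sections 5.1 and 5.3. Below, $c$ is a sufficiently large constant.

**Algorithm 5.3** (one trial).

1. Let $H$ be the output of `INITIALIZE`, and let $W_0=\operatorname{span}H$.
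2. For each $x\in X$, run `ESTIMATE`(`GROW`$(W_0+x,\emptyset)$) independently $\Lambda^{ck/\epsilon^2}$ times. Let $\mathcal L$ be the set of all points returned.
3. Let $A$ be the union of $H$ and the output of `ESTIMATE`(`GROW`$(W_0,\mathcal L)$).
4. For each choice of $k$ centers from $A$, assign every point to its nearest center. Return the cheapest clustering found.

Every subspace that occurs contains $H$ and has dimension $O(k/\epsilon^2)$. From now on, $W$ denotes such a subspace. The theorem follows from three lemmas.

**Lemma 5.4.** `INITIALIZE` *takes time $\Lambda^{O(1)}nd$ and returns at most $k$ points. They form a valid set with probability $2^{-O(k)}$.*

**Lemma 5.5.** *Let $H$ be valid.*

1. *If $x$ lies in a light cluster $C_l$, then* `GROW`$(W_0+x,\emptyset)$ *covers $C_l$ with probability $\Lambda^{-O(k/\epsilon^2)}$.*
2. *If $\mathcal L$ contains a point within $3\zeta$ of each light mean, then* `GROW`$(W_0,\mathcal L)$ *covers all light clusters with probability $\Lambda^{-O(k/\epsilon^2)}$.*

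**Lemma 5.6.** `ESTIMATE`$(W)$ *takes time $\Lambda^{O(1)}nd$ and returns at most $k$ points. If $H$ is valid, then with probability $\Lambda^{-O(k/\epsilon^2)}$ they include a point within $3\zeta$ of the mean of every cluster covered by $W$.*

*Proof of Theorem 5.1.* Suppose $H$ is valid. By Lemmas 5.5(1) and 5.6, with probability at least $1/2$ the list $\mathcal L$ contains a point within $3\zeta$ of each light mean. By Lemmas 5.5(2) and 5.6, the set $A$ then contains a point within $3\zeta<\delta$ of every mean with probability $\Lambda^{-O(k/\epsilon^2)}$. In that case step 4 returns the optimum. So $\Lambda^{O(k/\epsilon^2)}$ trials at each scale suffice.

A call to `GROW` takes time $\Lambda^{O(1)}(1+|\mathcal L|)nd$. Step 2 makes $\Lambda^{O(k/\epsilon^2)}n$ calls with an empty list. Step 3 makes one call with a list of size $\Lambda^{O(k/\epsilon^2)}n$. Step 4 examines at most $4^k$ subsets. This gives the first bound. The second follows from $(\log n)^a\le a^{2a}+(\log n)^{\sqrt{\log n}}$ with $a=O(k/\epsilon^2)$. ∎

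### 5.1 Proof of Lemma 5.4

View $X$ as a $d\times n$ matrix, and let $\bar X$ have columns $\mu_x$. Then $\bar X$ has rank at most $k$, and $\|X-\bar X\|\le\sigma$ by Lemma 3.3. Randomized subspace iteration [MM15, Theorems 1 and 6] finds, in time $O(ndk\log n)$ and with probability at least $1/2$, an orthogonal projection $\Pi$ of rank at most $k$ such that
$$\|X-\Pi X\|\le2\min_{\operatorname{rank}Y\le k}\|X-Y\|\le2\sigma.$$
If $d\le k$, we simply take $\Pi=I$.

`INITIALIZE` computes $\Pi$, starts with $H=\emptyset$, and picks $t\in\{0,\dots,k\}$ uniformly. It then repeats the following $t$ times: draw $x$ uniformly among the points with $\operatorname{dist}(\Pi x,H)>2\zeta$, and add $\Pi x$ to $H$.

The matrix $\Pi X-\bar X$ has rank at most $2k$ and norm at most $3\sigma$. So its squared Frobenius norm is at most $18k\sigma^2$. Call $x$ *good* if $\|\Pi x-\mu_x\|\le\zeta$. At most $18k\sigma^2/\zeta^2$ points are not good.

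Suppose all draws so far were good. Since $D_{ij}>4\zeta$, a good point is eligible exactly when its cluster is not yet represented in $H$. If $H$ is not yet valid, some unrepresented cluster has more than $36k\sigma^2/\zeta^2$ points, so the next draw is good with probability at least $1/2$. Hence $H$ becomes valid within $k$ draws with probability at least $2^{-k}$. The procedure stops at that moment with probability $1/(k+1)$. ∎

### 5.2 Proof of Lemma 5.5

We may assume that $H$ is nonempty, since otherwise every cluster is covered. Call $y$ *useful* for $W$ if it lies in a light cluster but not in $U(W)$. The following lemma is proved in Appendix A.

**Lemma 5.7.** *Let $H$ be valid.*

1. *$\omega(U(W))\le\Lambda^{O(1)}s$.*
2. *If $y\in C_j$ is useful for $W$, then $\|P_{W+y}\mu_j\|^2\ge\|P_W\mu_j\|^2+\delta^2/4$.*
3. *If a light cluster is split into parts $T,T'$, then*
$$\sum_{x\in T}\omega(x)\,\omega\big(T'\cap U(W+x)\big)\ge\tau\,\omega(T)\,\omega(T').$$

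Let $C_l$ be a light cluster that $W$ does not cover. Put $T=C_l\cap U(W)$ and $T'=C_l\setminus U(W)$, so that $\omega(T')>\zeta s$. We show that one of the two rules draws a useful point with probability $\Lambda^{-O(1)}$.

*Case 1: $\omega(T)\ge\zeta s$.* By parts 1 and 3 of Lemma 5.7, the local rule draws a point of $T'$ with probability at least
$$\sum_{x\in T}\frac{\omega(x)}{\omega(U(W))}\cdot\frac{\omega(T'\cap U(W+x))}{\omega(U(W+x))}\ge\frac{\tau(\zeta s)^2}{(\Lambda^{O(1)}s)^2}=\Lambda^{-O(1)}.$$

*Case 2: $\omega(T)<\zeta s$, and some $v_l\in\mathcal L$ is within $3\zeta$ of $\mu_l$.* For $y\in C_l$ we have $\operatorname{dist}(y,H)\ge q_y-\zeta$ and $q_y>2\zeta$. By (4),
$$g_{v_l}(y)\ge(q_y-2\zeta)^2-(r_y+3\zeta)^2\ge q_y^2-r_y^2-11\zeta\omega(y).$$
Also $q_y^2-r_y^2\le2\omega(y)$, because $q_y-r_y\le1$. Summing over $T'$ gives
$$\Gamma(v_l)\ge\lambda_l-2\zeta s-11\zeta n_l/\delta\ge\lambda_l-\delta^2n_l.$$
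The maximizer $v$ satisfies the same bound.

If $y$ lies in a heavy cluster, then $(\operatorname{dist}(y,H)-\zeta)_+\le r_y$. By Lemma 3.5, heavy clusters therefore contribute at most $\lambda_l-3\delta^2n_l$ to $\Gamma(v)$, and this quantity is nonnegative. All other terms of $\Gamma(v)$ come from useful points. Since $\lambda_l\le n_l$, the global rule draws a useful point with probability at least
$$1-\frac{\lambda_l-3\delta^2n_l}{\lambda_l-\delta^2n_l}\ge2\delta^2.$$

In part 2 of Lemma 5.5, one of these cases applies until all light clusters are covered. In part 1, Case 1 applies until $C_l$ is covered. Indeed, the starting point $x$ lies in $W$, so it is visible by Lemma 5.7(2). Lemma 5.7(3), applied to the split $\{x\},\,C_l\setminus\{x\}$, then gives $\omega(C_l\cap U(W))\ge\tau\omega(C_l)\ge\zeta s$.

The potential $\sum_j\|P_W\mu_j\|^2$ never decreases and never exceeds $k$. By Lemma 5.7(2), at most $t_0$ useful points can be added. Thus the goal is reached within $t_0$ steps with probability $\Lambda^{-O(t_0)}$, and `GROW` stops at that moment with probability $1/(t_0+1)$. ∎

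### 5.3 Proof of Lemma 5.6

We first show that the true labels of a sample have a short description.

**Lemma 5.8.** *For each nonempty $Q\subseteq X$ there is an explicit family of $(2|Q|+1)^{O(1/\epsilon^2)}$ functions, depending only on $Q$ and $\epsilon$, that contains $f_1,\dots,f_k$ with $\big|f_j(x)-\|x-\mu_j\|\big|<\delta$ for all $x\in Q$. Consequently, $\arg\min_jf_j(x)$ is the true label of each $x\in Q$.*

*Proof.* Start at $a=0$ and make at most $16/\delta^2$ moves of length $\delta/4$, each directly toward or away from a point of $Q$. Choose a multiple $b$ of $\delta/4$ in $[0,1]$. The family consists of all resulting functions $f(x)=\sqrt{\|x-a\|^2+b^2}$.

Fix $j$. If some $x\in Q$ has $|\langle x-a,\mu_j-a\rangle|>\frac\delta4\|x-a\|$, then one of its two moves decreases $\|\mu_j-a\|^2$ by at least $\delta^2/16$. Since $\|\mu_j\|\le1$, no such $x$ remains after at most $16/\delta^2$ moves. At that point $f^*(x)=\sqrt{\|x-a\|^2+\|\mu_j-a\|^2}$ satisfies, on $Q$,
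$$\big|f^*(x)^2-\|x-\mu_j\|^2\big|\le\tfrac\delta2\|x-a\|\le\tfrac\delta2f^*(x).$$
So its error is at most $\delta/2$. Rounding $\|\mu_j-a\|$ to $b$ adds at most $\delta/4$. The claim about labels follows from Lemma 3.2. ∎

Taking $Q=X$ and trying all $k$-tuples of functions gives the deterministic $n^{O(k/\epsilon^2)}d$ algorithm mentioned in the introduction.

Write $U=U(W)$. The procedure `ESTIMATE` draws a multiset $Q$ of $\Lambda^{O(1)}$ independent points from $U$, each with probability proportional to weight. It labels $Q$ using $k$ uniformly random functions from Lemma 5.8. For each nonempty label class $Q_j$, it returns
$$\hat\mu_j=\frac{\sum_{y\in Q_j}y/\omega(y)}{\sum_{y\in Q_j}1/\omega(y)}.$$
By Lemma 5.7(1), a fixed power of $\Lambda$ ensures $|Q|\ge4k\,\omega(U)^2/(\zeta s)^2$. The algorithm does not need to know $s$.

For a covered cluster $C_j$, define
$$V_j=\frac{\omega(U)}{|Q|}\sum_{y\in Q\cap C_j}\frac{y-\mu_j}{\omega(y)},\qquad N_j=\frac{\omega(U)}{|Q|}\sum_{y\in Q\cap C_j}\frac1{\omega(y)}.$$
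Then $\|\mathbb EV_j\|=\big\|\sum_{y\in C_j\setminus U}(y-\mu_j)\big\|\le\zeta s$, and $\mathbb EN_j=|C_j\cap U|\ge(1-\zeta)s$. Each has mean squared deviation at most $\omega(U)^2/|Q|$. By Chebyshev's inequality, with probability at least $1/2$ all these quantities are within $\zeta s$ of their expectations.

Given any sample, the guessed labels are correct with probability $\Lambda^{-O(k/\epsilon^2)}$. When both events hold,
$$\|\hat\mu_j-\mu_j\|=\frac{\|V_j\|}{N_j}\le\frac{2\zeta}{1-2\zeta}\le3\zeta.$$
This proves Lemma 5.6. ∎

## 6 A lower bound for stable $k$-means

Randomized Gap-ETH [Din16, MR17] concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It states that, for some constant $\eta>0$, randomized time $2^{\Omega(N)}$ is needed to distinguish satisfiable formulas from those in which every assignment violates an $\eta$-fraction of the clauses. The linear-size gap-preserving reductions of [PY91] give the form we use:

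> There are constants $\Delta\in\mathbb N$ and $\gamma,c_0\in(0,1)$ such that no randomized $2^{c_0N}\mathrm{poly}(N)$-time algorithm finds, in every $N$-vertex graph of maximum degree at most $\Delta$, a cut within $\gamma N$ edges of the maximum.

**Theorem 6.1.** *Assume randomized Gap-ETH. There are constants $c,c_1>0$ such that no randomized algorithm solves all $\epsilon$-APS instances with balance parameter $2$ in time $2^{ck/\epsilon^2}\mathrm{poly}(n,d)$. This holds for each fixed $k\ge2$ with $\epsilon$ part of the input, and for each fixed $\epsilon\le c_1$ with $k$ part of the input.*

### 6.1 The construction

Notation in this section is independent of Sections 3–5. Fix the constants
$$b=2\Delta,\quad B=2b+2,\quad K=\lceil8Bb^2/\gamma\rceil,\quad\theta=\gamma/(8b),\quad\kappa=\theta/L,$$
where $L$ is an integer with $(1-1/L)^{2b}\ge2^{-c_0/2}$. Take a graph as above and integers $k\ge2$, $m\ge1$ with $\lfloor k/2\rfloor m\ge N$. Put $M=Km$.

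**Tokens and sites.** Divide the vertices into $\lfloor k/2\rfloor$ blocks of size at most $m$. Block $i$ owns two *sites*, $(i,0)$ and $(i,1)$. Add one more site if $k$ is odd. We create *tokens*, each with two permitted sites, and weighted *links* between tokens.

- Each vertex is a token, permitted at the two sites of its block.
- An edge within a block becomes a link of weight $-1$.
- An edge $uv$ between blocks $i\ne i'$ gives one token for each $a\in\{0,1\}$. This token is permitted at $(i,a)$ and $(i',a)$, and has links of weight $1$ to $u$ and $v$.

There are at most $bN$ tokens. Each token has at most $b$ links, and each site is permitted for at most $bm$ tokens.

A *placement* puts every token at a permitted site. Its *value* is the total weight of the links whose ends share a site. The vertex tokens define a cut. For the best positions of the other tokens, an edge within a block contributes $-1$ and an edge between blocks contributes $1$, plus $1$ in either case if the edge is cut. So a placement within $\gamma N$ of the maximum value gives a cut within $\gamma N$ of the maximum.

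**The points.** Give each site $j$ a group $Z_j$ of $M$ *anchors*. The instance has one point per token and one per anchor, so $n=O(km)$. A placement defines a clustering whose parts are the groups $Z_j$ together with their tokens. Each part has size in $[M,2M)$.

For $y\in\mathbb R^n$, let $\bar y_j$ be the average of $y$ over $Z_j$. Let $\Pi$ be the orthogonal projection that replaces each anchor coordinate by its group average. Sums over $(v,j)$ range over tokens $v$ and their permitted sites $j$. For weights $w_{vj}\in\{0,\kappa,\dots,(L-1)\kappa\}$, define a symmetric matrix $A(w)$ by
$$y^{\top}A(w)y=\sum_{\text{links }uv}\operatorname{wt}(uv)\,y_uy_v+2B\sum_{(v,j)}y_v\bar y_j-B\sum_vy_v^2-\sum_{(v,j)}w_{vj}(y_v-\bar y_j)^2.$$
Since $\sum_{(v,j)}(y_v^2+\bar y_j^2)\le2\|y\|^2$, we have $\|A(w)\|\le b/2+3B+4\theta\le4B$. Also $A(w)=\Pi A(w)\Pi$. Set
$$G_0(w)=A(w)+4B\Pi,\qquad G(w)=G_0(w)+\Pi+I.$$
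Then $G_0(w)\succeq0$ and $I\preceq G(w)\preceq9BI$. The reduction draws $w$ uniformly and outputs $n$ points in $\mathbb R^n$ with Gram matrix $G(w)$.

Identify a clustering with the projection $P=\sum_C\mathbf 1_C\mathbf 1_C^{\top}/|C|$. On points with Gram matrix $G$, its cost is $\operatorname{tr}G-\operatorname{tr}(GP)$.

### 6.2 Proof of Theorem 6.1

The first lemma shows that the construction encodes the cut problem. Its proof is in Appendix B.

**Lemma 6.2.** *For every $w$, some clustering maximizing $\operatorname{tr}(G_0(w)P)$ is a placement whose value is within $\gamma N$ of the maximum.*

**Lemma 6.3.** *With probability at least $2^{-c_0N/2}$ over $w$, there is a placement $P^*$, of value within $\gamma N$ of the maximum, such that every clustering $P$ satisfies*
$$\operatorname{tr}\big(G(w)(P^*-P)\big)\ge\tfrac\kappa2\|P^*-P\|_F^2.\tag{6}$$

*Proof.* Take any $w$ with no coordinate equal to $(L-1)\kappa$, and fix a placement $P^*$ given by Lemma 6.2. Form $w^+$ by adding $\kappa$ to $w_{vj}$ whenever $P^*$ puts $v$ at $j$. Then $G(w^+)=G_0(w)+2I-F$, where
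$$y^{\top}Fy=\|(I-\Pi)y\|^2+\kappa\sum_{v\text{ placed at }j}(y_v-\bar y_j)^2.$$
We have $FP^*=0$. Applying (1) within each part of $P^*$ gives $F\succeq\kappa(I-P^*)$. Since $P^*$ is optimal for $G_0(w)$ and $\operatorname{tr}P=\operatorname{tr}P^*=k$,
$$\operatorname{tr}\big(G(w^+)(P^*-P)\big)\ge\operatorname{tr}(FP)\ge\kappa\big(k-\operatorname{tr}(P^*P)\big)=\tfrac\kappa2\|P^*-P\|_F^2.$$
So $w^+$ has the required property.

The vector $w^+$ determines $P^*$ as its unique optimum, and hence determines $w$. Thus $w\mapsto w^+$ is injective. There are at most $2bN$ coordinates, so the image has probability at least $(1-1/L)^{2bN}\ge2^{-c_0N/2}$. ∎

**Lemma 6.4.** *If (6) holds, then $P^*$ is the unique optimum after any perturbation that moves each point by at most $r=\kappa/(50BM)$.*

*Proof.* Let the rows of $Y$ be the points, so $\|Y\|\le3B$. Let the rows of $E$ be the perturbations. For $P\ne P^*$, put $Q=P^*-P$.

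If point $i$ lies in the part $C$ of $P^*$ and the part $C'$ of $P$, then row $i$ satisfies $\|Q_i\|^2=|C\triangle C'|/(|C||C'|)$. When $C\ne C'$, we have $|C'|\le|C\triangle C'|\,(|C|+1)$. So every nonzero row has $\|Q_i\|\ge1/(2M)$. Also $\|Q_iE\|\le2r$, because $Q_iE$ is a difference of two averages of rows of $E$.

The perturbation changes the left side of (6) by $\sum_i\langle E_i,\,2Q_iY+Q_iE\rangle$. In absolute value this is at most
$$\sum_{i:Q_i\ne0}r\big(6B\|Q_i\|+2r\big)\le\big(12BMr+8M^2r^2\big)\|Q\|_F^2<\tfrac\kappa2\|Q\|_F^2.$$
Hence $P$ remains strictly more expensive than $P^*$. ∎

*Proof of Theorem 6.1.* In polynomial time, compute rational points within $r/2$ of the rows of a Cholesky factor $Y$ of $G(w)$. If (6) holds, the resulting instance has unique optimum $P^*$ and tolerates perturbations of length $r/2$. Its inter-mean distances satisfy
$$D\le\|Y\|\sqrt{2/M}+r\le5B/\sqrt M.$$
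It is therefore $(c_1/\sqrt m)$-APS, where $c_1=\kappa/(500B^2\sqrt K)$, and it has balance parameter $2$.

For fixed $k$, take $m=\lceil N/\lfloor k/2\rfloor\rceil$ and $\epsilon=c_1/\sqrt m$. For fixed $\epsilon\le c_1$, take $m=\lfloor c_1^2/\epsilon^2\rfloor$ and $k=2\lceil N/m\rceil$. In both cases $n=d=O(N)$, and $k/\epsilon^2\le5N/c_1^2$ for large $N$.

Suppose the algorithm exists with $c=c_0c_1^2/10$. Run it on $O(2^{c_0N/2})$ independent draws of $w$, stopping each run at its time bound of $2^{c_0N/2}\mathrm{poly}(N)$. Among the outputs that are placements, keep the one giving the largest cut. With probability at least $2/3$, that cut is within $\gamma N$ of the maximum. The total time is $2^{c_0N}\mathrm{poly}(N)$, a contradiction. ∎

## References

- [AB09] M. Ackerman and S. Ben-David. Clusterability: a theoretical study. AISTATS 2009.
- [AMM17] H. Angelidakis, K. Makarychev and Y. Makarychev. Algorithms for stable and perturbation-resilient problems. STOC 2017.
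- [AS12] P. Awasthi and O. Sheffet. Improved spectral-norm bounds for clustering. APPROX-RANDOM 2012.
- [BL12] Y. Bilu and N. Linial. Are stable instances easy? *Combin. Probab. Comput.* 21, 2012.
- [Blo62] H. D. Block. The perceptron: a model for brain functioning. I. *Rev. Mod. Phys.* 34, 1962.
- [CIKP08] C. Calabro, R. Impagliazzo, V. Kabanets and R. Paturi. The complexity of unique $k$-SAT: an isolation lemma for $k$-CNFs. *J. Comput. Syst. Sci.* 74, 2008.
- [Das08] S. Dasgupta. The hardness of $k$-means clustering. Technical report, UC San Diego, 2008.
- [Din16] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128.
- [DLS18] A. Deshpande, A. Louis and A. V. Singh. On Euclidean $k$-means clustering with $\alpha$-center proximity. arXiv:1804.10827.
- [DVW17] A. Dutta, A. Vijayaraghavan and A. Wang. Clustering stable instances of Euclidean $k$-means. NIPS 2017; arXiv:1712.01241.
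- [FKS19] Z. Friggstad, K. Khodamoradi and M. R. Salavatipour. Exact algorithms and lower bounds for stable instances of Euclidean $k$-means. SODA 2019; arXiv:1807.05443.
- [FMS07] D. Feldman, M. Monemizadeh and C. Sohler. A PTAS for $k$-means clustering based on weak coresets. SoCG 2007.
- [IKI94] M. Inaba, N. Katoh and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. SoCG 1994.
- [KK10] A. Kumar and R. Kannan. Clustering with spectral norm and the $k$-means algorithm. FOCS 2010.
- [KLLSW11] Z. Karnin, E. Liberty, S. Lovett, R. Schwartz and O. Weinstein. On the furthest hyperplane problem and maximal margin clustering. arXiv:1107.1358.
- [KM26] Karthik C. S. and D. Minzer. Almost optimal lower bounds under Almost ETH for approximating Euclidean $k$-means. arXiv:2611.14892.
- [MM15] C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. NIPS 2015; arXiv:1504.05477.
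- [MR17] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. ICALP 2017.
- [MVV87] K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.
- [PY91] C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.* 43, 1991.
- [TaS15] N. Ta-Shma. A simple proof of the isolation lemma. ECCC, 2015.

## Appendix A $k$-means clustering for general $k$

### A.1 Proof of Lemma 5.7

**Part 1.** By (4), the light clusters have total weight $\Lambda^{O(1)}s$. A visible point $y$ in a heavy cluster satisfies
$$\|P_W(y-\mu_y)\|\ge\tau\omega(y)-\zeta\ge\tau\omega(y)/2.$$
Summing Lemma 3.3 over an orthonormal basis of $W$ gives $\sum_y\|P_W(y-\mu_y)\|^2\le\sigma^2\dim W$. Since $\omega(y)\le\omega(y)^2$, the visible points of heavy clusters have total weight at most $4\sigma^2\dim W/\tau^2=\Lambda^{O(1)}s$.

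**Part 2.** Choose $h\in H$ with $\|P_Wy-h\|<\tau\omega(y)$, and let $\mu_i$ be the heavy mean within $\zeta$ of $h$. Then $i\ne j$. Put $z=y-P_Wy$ and $\ell=\|y-\mu_i\|>0$. By (4),
$$\|z-(y-\mu_i)\|\le2\tau\omega(y)\le2\tau\ell/\delta\le\delta\ell/8.$$
By (5), $\langle y-\mu_i,\mu_j-\mu_i\rangle\ge\delta\ell$. Hence $\langle z,\mu_j-\mu_i\rangle\ge7\delta\ell/8$ and $0<\|z\|\le9\ell/8$.

The unit vector $e=z/\|z\|$ is orthogonal to $h$, so $|\langle e,\mu_i\rangle|\le\zeta$. It follows that $\langle e,\mu_j\rangle\ge7\delta/9-\zeta\ge\delta/2$. Finally, $\|P_{W+y}\mu_j\|^2=\|P_W\mu_j\|^2+\langle e,\mu_j\rangle^2$.

**Part 3.** The claim is immediate if $H$, $T$ or $T'$ is empty. Otherwise, for $y\in T'$, let $h=h(y)$ be a nearest point of $H$, and let $c=c(y)$ be the corresponding heavy mean. Since $H\subseteq W$, the point $h$ is also nearest to $P_{W+x}y$, for every $x$.

Let $x\in T$ and suppose $y\notin U(W+x)$. As $x-h\in W+x$ and $\|x-h\|\le2\omega(x)$,
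$$\langle x-h,y-h\rangle=\langle x-h,P_{W+x}y-h\rangle\le2\tau\,\omega(x)\omega(y).$$
Replacing $h$ by $c$ adds $\langle x-h,h-c\rangle+\langle h-c,y-c\rangle\le3\zeta\,\omega(x)\omega(y)$. So $\langle x-c,y-c\rangle\le4\tau\,\omega(x)\omega(y)$ for these pairs. For all other pairs, $\langle x-c,y-c\rangle\le\omega(x)\omega(y)$ by (4). Since $\delta^4/2=8\tau$, Lemma 3.4 gives
$$8\tau\,\omega(T)\omega(T')\le4\tau\,\omega(T)\omega(T')+\sum_{x\in T}\omega(x)\,\omega\big(T'\cap U(W+x)\big),$$
which proves the claim. ∎

## Appendix B A lower bound for stable $k$-means

### B.1 Proof of Lemma 6.2

Call a set *intact* if it contains each anchor group entirely or not at all. In a point set with Gram matrix $G_0(w)$, the anchors of each group coincide. Assign the points to their nearest optimal centers, breaking ties identically within each group. If fewer than $k$ parts result, refine them into $k$ intact parts, which does not increase the cost. Thus some optimal clustering has only intact parts. For any clustering with intact parts,
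$$\operatorname{tr}(G_0(w)P)=4Bk+\sum_C\phi(C),\qquad\text{where }\phi(C)=\frac{a(C)}{|C|},\quad a(C)=\mathbf 1_C^{\top}A(w)\mathbf 1_C.$$

**An optimal clustering with intact parts is a placement.** Suppose an intact set contains the anchor groups of $p\in\{0,1,2\}$ of the permitted sites of a token. Adding that token changes $a$ by $B(2p-1)$, up to an error of at most $b+2\theta\le B/2$. A union of $g$ anchor groups has $-\theta gbm\le a\le0$.

Call a set *regular* if it consists of one group $Z_j$ and some tokens permitted at $j$. The estimates above give three bounds.

- A nonempty set with no anchors has $\phi\le-B/2$.
- An intact set with $g\ge1$ groups has $a\le2Bgbm$, and so $\phi\le2Bb/K\le B/10$.
- A regular set has $|\phi|\le2Bb/K\le B/10$.

Adding a permitted token to a regular set raises $a$ by at least $B/2$, so it strictly increases $\phi$. Adding any nonempty collection of non-permitted tokens lowers $a$ by at least $B/2$ per token, so it strictly decreases $\phi$.

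Take a clustering with intact parts, and suppose $t$ of its parts have no anchors. There are $k$ parts and $k$ groups. So at most $t$ parts contain several groups, and these parts contain at most $2t$ groups in total. Delete the parts without anchors, and replace each part with several groups by its individual groups, setting aside all displaced tokens. This raises $\sum\phi$ by at least
$$t\,(B/2-B/10-2B/10)=tB/5.$$
Next remove the non-permitted tokens from the remaining parts, and insert every displaced token at a permitted site. These operations also increase $\sum\phi$. The result is a placement, and it is strictly better unless we started with one.

**Its value is near the maximum.** Let $n_0\le bN$ be the number of tokens. Every placement satisfies
$$\sum_Ca(C)=\text{value}+Bn_0-2\sum_{(v,j):\ v\text{ not placed at }j}w_{vj}.$$
The last term is at most $2\theta bN=\gamma N/4$ in absolute value. Moreover,
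$$\Big|\sum_Ca(C)-M\sum_C\phi(C)\Big|=\Big|\sum_C(|C|-M)\,\phi(C)\Big|\le bN\cdot\frac{2Bb}{K}\le\frac{\gamma N}4.$$
So for every placement, $M\sum_C\phi(C)-Bn_0$ is within $\gamma N/2$ of its value. A placement maximizing $\sum_C\phi(C)$ therefore has value within $\gamma N$ of the maximum. ∎
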